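# Learning to Control Queueing Networks in Heavy Traffic: Minimax Regret at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of learning to schedule a queueing network that operates close to capacity. The buffers are unbounded, the arrival, service and routing probabilities are unknown, and regret is measured against the optimal policy. For nondegenerate networks with $d$ unknown distributions and capacity slack $\epsilon$, we give an algorithm whose regret over $T\ge d$ slots is
$$\widetilde{\mathcal O}\Big(\min\Big\{\sqrt d\,T^{3/2},\ \frac{\sqrt{dT}}{\epsilon^2}+\frac{d^2}{\epsilon^3}\Big\}\Big).$$
A lower bound matches all three terms. The algorithm knows neither $\epsilon$ nor a stabilizing policy. It runs discounted optimistic value iteration with a clipping step, following Chae et al. (2024). The value functions here have infinite span, so we clip the increments of their logarithm. A coupling argument shows that this clipping leaves the optimal value function unchanged.

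## 1 Introduction

Queueing networks model data centers, communication systems and production lines. They are also a basic test for average-cost reinforcement learning (RL), since the state space is infinite, the cost is unbounded, and a poor policy makes the system unstable.

The main measure of difficulty is the *slack* $\epsilon$ between service capacity and demand. As $\epsilon\to0$, even a single queue holds about $1/\epsilon$ jobs and takes about $1/\epsilon^2$ slots to forget its past. Scheduling decisions matter most in this heavy-traffic regime.

Two kinds of learning guarantees are available for general networks. Freund et al. (2023) keep the time-averaged queue length at $\widetilde{\mathcal O}(1/\epsilon)$. This is the right order, but it bounds the regret only linearly in $T$. Adler and Subramanian (2023) obtain $\widetilde{\mathcal O}(\sqrt T)$ Bayesian regret against the optimal policy. They assume that the optimal policy of each candidate model stabilizes every other one, and they do not identify the dependence on $\epsilon$. This leaves the following question.

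*What is the minimax regret against the optimal scheduling policy, as a joint function of the slack, the horizon and the number of unknown parameters?*

We determine this function up to logarithmic factors. Table 1 compares the results.

**Table 1.** Guarantees for learning queueing networks.

| Work | Setting | Regret upper bound | Lower bound |
|---|---|---|---|
| Freund et al. (2023) | positive slack | $\widetilde{\mathcal O}(T/\epsilon)$ | $\Omega(d/\epsilon)$ on peak time-averaged regret |
| Adler and Subramanian (2023) | Bayesian, uniformly stable | $\widetilde{\mathcal O}(\sqrt T)$, dependence on $\epsilon$ implicit | none |
| Theorems 1 and 2 | nondegenerate, unknown $\epsilon\ge0$ | $\widetilde{\mathcal O}(\mathcal R)$ | $\Omega(\mathcal R)$ |

Here, with $1/0=\infty$,
$$\mathcal R=\mathcal R(d,\epsilon,T)=\min\big\{\sqrt d\,T^{3/2},\ \sqrt{dT}/\epsilon^2+d^2/\epsilon^3\big\}.$$

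- We give an algorithm, upper-confidence queue control with logarithmic clipping (`UCQ-LC`), with regret $\widetilde{\mathcal O}(\mathcal R)$. For fixed $d$, its regret becomes negligible compared with $T/\epsilon$ after $\widetilde{\mathcal O}(1/\epsilon^2)$ slots.
- We prove a lower bound of $\Omega(\mathcal R)$, which already holds for one queue.
- We show that $\log(h+H)$ is Lipschitz, where $h$ is the optimal relative value function and $H=\widetilde{\mathcal O}(\epsilon^{-3})$. The proof assumes nothing about the form of the optimal policy.
- We show that some nondegeneracy is necessary. With deterministic arrivals, regret can remain linear for a time exponential in the number of buffers.

The starting point is the finding of Chae et al. (2024) that discounted extended value iteration still converges, and remains optimistic, when every iterate is clipped by its span. Their argument extends to any clipping map that preserves order, commutes with adding constants, and fixes the optimal value function. We construct such a map for functions of unbounded span.

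## 2 Related Work

**Learning in Queueing Systems.** Krishnasamy et al. (2021) and Stahlbuhk et al. (2021) give instance-dependent bounds for learning the best server. Krishnasamy et al. (2018) compete with the $c\mu$ rule, which need not be optimal or even stable with parallel servers. Anselmi et al. (2022) and Weber et al. (2024) bound the regret for a single finite buffer. Liu et al. (2022) approach the optimal average cost of a network by truncation, given a stabilizing policy. Our drift estimates follow Tassiulas and Ephremides (1992), and our filling rule reverses the optimistic MaxWeight rule of Freund et al. (2023). One half of our lower bound adapts the transient lower bound in that paper. The other half uses the persistence of a service error for $\epsilon^{-2}$ slots, which Bae and Lee (2026) exploit for contextual queues.

**Span Control in Average-Reward RL.** Bartlett and Tewari (2009) introduced span constraints for regret minimization, and Fruit et al. (2018) enforced them by truncation. Hong et al. (2024) combined clipping with discounting. Chae et al. (2024) proved convergence of the clipped iteration for linear mixture MDPs, and Zamir et al. (2026) use such an iteration for sharp tabular bounds. Boone and Zhang (2024) project onto constraints on pairwise differences of the bias. All of these results need a finite span.

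**Other Techniques.** Our regularity proof couples two copies of a process and measures their distance by a concave function, as in Ishii and Lions (1990) and Eberle (2016). Our calibration phase is in the spirit of reward-free exploration (Jin et al., 2020).

## 3 Preliminaries

**Notations.** Let $e_1,\dots,e_n$ be the unit vectors, $e_0=0$, and $\mathbf 1=\sum_ie_i$. Vector inequalities hold coordinatewise. For a distribution $q$ and a function $V$, the mean of $V$ under $q$ is $qV$.

**Queueing Networks.** There are $n$ buffers and $m$ activities. Activity $j$ takes a job from a known buffer $\mathrm{src}(j)$ and sends it to $\omega_j\in\{0,\dots,n\}$, drawn from an unknown distribution. Outcome $0$ is a departure, and outcome $\mathrm{src}(j)$ is a failed service. In each slot, buffer $i$ receives $A_i\sim\mathrm{Bernoulli}(\lambda_i)$ new jobs, with $\lambda_i$ unknown. There are thus $d=m+n$ unknown distributions.

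A known family $\Sigma$ lists the *schedules*, which are sets of at most $b$ activities that may run together. It contains all singletons and is closed under subsets. At state $x\in\mathbb N^n$, the feasible set $\mathcal A(x)$ consists of the schedules taking at most $x_i$ jobs from each buffer $i$.

The system starts at $x_1=0$. The learner picks $a_t\in\mathcal A(x_t)$, and $x_{t+1}=x_t+\xi(a_t)$, where
$$\xi(a)=A+\sum_{j\in a}\big(e_{\omega_j}-e_{\mathrm{src}(j)}\big),\qquad \|\xi(a)\|_1\le B:=n+2b .$$
All arrivals and outcomes are independent. The learner observes the arrivals and the outcomes of the activities it runs. The holding cost is $c(x)=\sum_ic_ix_i$, with known weights.

A *mix* $\nu$ is a distribution on $\Sigma$. Functions on $\Sigma$ extend to mixes by averaging. The drift of a schedule is $g(a)=\mathbb E\,\xi(a)$.

**Assumption 1 (No overload).** Some mix has $g(\nu)\le0$. The slack $\epsilon$ is the largest number in $[0,1]$ such that some mix has $g(\nu)\le-\epsilon\mathbf 1$.

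Call buffer $i$ an *entry* if $\lambda_i>0$.

**Assumption 2 (Nondegeneracy).** For a known $\kappa\in(0,1/2]$:

1. $c_i\in[\kappa,1]$ for all buffers, and $\lambda_i\in[\kappa,1-\kappa]$ for all entries.
2. Some mix has $g(\nu)\ge\kappa\mathbf 1$.
3. One can select an activity for each non-entry buffer so that a job served by these activities, from any start, departs or reaches an entry in expected time at most $1/\kappa$.

Conditions 2 and 3 say that internal buffers can be filled and cleared. They hold automatically when every buffer is an entry. Neither prevents $\epsilon$ from tending to zero with $\kappa$ fixed.

**Regret.** Let $\mathrm{OPT}_T$ be the least expected cost over $T$ slots among all policies that know the model. We define
$$\mathrm{Regret}(T)=\sum_{t=1}^Tc(x_t)-\mathrm{OPT}_T .$$
The empty state is the best initial state (Lemma B.2), so $\mathrm{OPT}_T$ is at most $T$ times the optimal long-run average cost. Our upper bound therefore also covers the usual average-cost regret.

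Throughout, $\widetilde{\mathcal O}$ hides factors polynomial in $n$, $b$, $1/\kappa$ and $\log(dT/\delta)$, where $\delta$ is the failure probability.

**Discounted-Cost Approximation.** Let $V^*$ be the optimal cost with discount factor $\gamma$. It is finite because queues grow at most linearly. It is the limit of value iteration from zero and solves the Bellman equation (Puterman, 2014). With $h=V^*-V^*(0)$ and $J=(1-\gamma)V^*(0)$, that equation reads
$$h(x)=c(x)-J+\gamma\min_{a\in\mathcal A(x)}\mathbb E\,h(x+\xi(a)).\tag{1}$$

## 4 The Proposed Algorithm

`UCQ-LC` has three phases. Calibration produces an estimate $\hat\epsilon$ of the slack, draining removes the resulting backlog, and control follows optimistic plans. The parameters are
$$L=\log\frac{2^{n+4}dT^2}{\delta},\qquad C_0=\frac{2^{14}B^5}{\kappa^4},\qquad\theta=\frac{\kappa}{512BC_0},$$
and, once $\hat\epsilon$ is available,
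$$\beta=\frac{\theta\hat\epsilon}{4BL},\qquad H=\frac{C_0}{\beta^2\hat\epsilon},\qquad\rho=\frac1{2\beta},\qquad\gamma=1-\frac1{2H^2T}.\tag{2}$$
A state is *low* if $\|x\|_1\le\rho$. To play a mix *thinned* means to draw a schedule from it and drop every activity whose source holds fewer than $b$ jobs.

> **Algorithm 1 (`UCQ-LC`).** Input: $T,\delta,\kappa$.
>
> **Calibration.** For stages $\ell=0,1,\dots$, let $T_\ell=4^\ell d$ and $Z_\ell=2^{\ell+4}BLd/\theta$.
>
> 1. *Fill.* While some buffer holds fewer than $Z_\ell$ jobs, let $u=(2Z_\ell\mathbf 1-x_t)^+$ and play the $a\in\mathcal A(x_t)$ maximizing $\langle u,\hat g_t(a)\rangle+B\|u\|_2w_t(a)$.
> 2. *Explore.* For $T_\ell$ slots, compute $\Gamma_t$ and $\epsilon_t$ from (4). If $\max\{\Gamma_t/\theta,\sqrt{d/t}\}\le\epsilon_t$, set $t_0=t$ and $\hat\epsilon=\epsilon_t$, let $\hat\nu$ attain $\epsilon_t$, and go to step 3. Otherwise draw $a_t$ from a mix $\nu_t$ attaining $\Gamma_t$.
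>
> **Draining.**
>
> 3. Play $\hat\nu$ thinned until the state is low.
>
> **Control.** For episodes $k=1,2,\dots$, starting at times $t_k$:
>
> 4. Apply $\mathrm{Clip}\circ\mathcal T_k$ to the zero function $\lceil\log(HT)/(1-\gamma)\rceil$ times. Call the result $V_k$.
> 5. Follow the greedy policy $\pi_k$ until the state is low and $N_j(t)\ge2N_j(t_k)$ for some $j$.
>
> If an instruction is undefined or infeasible, idle.

**Parameter Estimation.** For each unknown distribution $j$, let $N_j(t)$ be the larger of $1$ and its number of observations before slot $t$. Let $\hat P_t(a)$ be the law of $\xi(a)$ under the empirical distributions, chosen arbitrarily where there are no data. Let $\hat g_t(a)$ be its mean. The confidence width is
$$w_t(a)=\sum_j\sqrt{2L/N_j(t)},$$
where the sum runs over the activities in $a$ and the $n$ arrival streams. Write $\mathbb E_t$ for expectation given the history before slot $t$.

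**Lemma 4.1.** *Over any set of $\tau$ slots,*
$$\sum w_t(a_t)\le5\sqrt{BdL\tau}.\tag{3}$$
*Moreover, the following event $\mathcal E$ has probability at least $1-\delta$.*

*(a) For all $t\le T$ and $a\in\Sigma$, the law $\hat P_t(a)$ is within $\ell_1$-distance $w_t(a)$ of the true law. In particular, $\|\hat g_t(a)-g(a)\|_1\le Bw_t(a)$.*

*(b) Each sequence $X_t\in[-1,1]$ listed in Appendix A satisfies $|\sum(X_t-\mathbb E_tX_t)|\le\sqrt{2\tau L}$ on every interval of $\tau$ slots.*

**Calibration.** Step 2 solves two linear programs:
$$\Gamma_t=\max_\nu\big\{w_t(\nu)-\theta\|\hat g_t(\nu)\|_1\big\},\qquad \epsilon_t=\min\Big\{1,\ \max_\nu\min_i\big(-\hat g_{t,i}(\nu)-Bw_t(\nu)\big)\Big\}.\tag{4}$$
The first looks for a mix that is uncertain but keeps the queues nearly level, so that testing it is cheap. The second is a lower confidence bound on the slack.

**Discounted Value Iteration.** Planning takes place on $\mathcal X=\{x\in\mathbb N^n:\|x\|_1\le H\}$. Let $\mathcal Q_k(x,a)$ consist of the distributions on $\{x'\in\mathcal X:\|x'-x\|_1\le B\}$. When $\|x\|_1\le H-B$, we keep only those whose increment law is within $\ell_1$-distance $w_{t_k}(a)$ of $\hat P_{t_k}(a)$. Define
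$$\mathcal T_kV(x)=c(x)+\gamma\min_{a\in\mathcal A(x)}\ \min_{q\in\mathcal Q_k(x,a)}qV .$$
Let $(\pi_k(x),q_{k,x})$ attain the minimum for $V=V_k$.

**Clipping Operation.** Let $\mathcal F$ be the class of functions $V$ on $\mathcal X$ such that $V\ge V(0)$ and $\log(V-V(0)+H)$ is $\beta$-Lipschitz in $\|\cdot\|_1$. For any $V$, put $v=\max_{x'}\{V(x')-H(e^{\beta\|x'\|_1}-1)\}$ and
$$\mathrm{Clip}\,V(x)=v-H+\max\Big\{H,\ \max_{x'\in\mathcal X}e^{-\beta\|x-x'\|_1}\big(V(x')-v+H\big)\Big\}.\tag{5}$$
This map raises $V$ into $\mathcal F$. Wherever $V-V(0)=O(H)$, a function in $\mathcal F$ has increments $O(\beta H)=\widetilde{\mathcal O}(\hat\epsilon^{-2})$. This is the source of the exponent $2$ in the regret.

For fixed $n$ and $b$, the algorithm runs in time polynomial in $m$, $T$, $1/\kappa$ and $\log(1/\delta)$.

## 5 Regret Analysis of `UCQ-LC`

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $T\ge d$. With probability at least $1-\delta$, `UCQ-LC` satisfies*
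$$\mathrm{Regret}(T)\le\widetilde{\mathcal O}\Big(\min\Big\{\sqrt d\,T^{3/2},\ \frac{\sqrt{dT}}{\epsilon^2}+\frac{d^2}{\epsilon^3}\Big\}\Big).$$
*With $\delta=T^{-2}$, the same bound holds in expectation.*

This section derives the theorem from six lemmas, which are proved in the appendix. We work on $\mathcal E$ and use the abbreviations
$$R=2B^2/\hat\epsilon,\qquad D=\kappa/(4\beta),\qquad G=8\beta BH,\qquad\zeta=\hat\epsilon/D .$$
Substituting (2) gives
$$\begin{gathered}\beta BL\le\tfrac1{100},\qquad 18\le R\le\min\{D/2,\rho\},\qquad\kappa\rho=2D\le H,\qquad\tfrac1H\le\zeta\le\tfrac18,\\ 4G\theta\zeta=\tfrac14,\qquad12G\theta\rho\le\tfrac H2,\qquad 4G^2L/D=\tfrac H2 .\end{gathered}\tag{6}$$

The first lemma shows that clipping does not alter the optimal value function.

**Lemma 5.1.** *For any $\hat\epsilon\in(0,\epsilon]$, we have $h\ge0$ and $J\le R/2$. Moreover, $\log(h+H)$ is $\beta$-Lipschitz on $\mathbb N^n$.*

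The next lemma gives convergence and optimism. Write $W_k=V_k-V_k(0)$ and $U_k=W_k+H$.

**Lemma 5.2.** *The map $\mathrm{Clip}\circ\mathcal T_k$ is a $\gamma$-contraction, and $V_k\in\mathcal F$. On $\mathcal E$, if $\hat\epsilon\le\epsilon$, then*
$$W_k(x)\ge c(x)-J-1/T+\gamma\,q_{k,x}W_k\qquad\text{for all }x\in\mathcal X .$$

If calibration ends within the horizon, then $J\ge0$ gives
$$\mathrm{Regret}(T)\le\underbrace{\sum_{\text{calibration}}c(x_t)}_{I_1}+\underbrace{\sum_{\text{draining}}c(x_t)}_{I_2}+\underbrace{\sum_{\text{control}}(c(x_t)-J)}_{I_3}+\underbrace{TJ-\mathrm{OPT}_T}_{I_4}.$$
Otherwise $\mathrm{Regret}(T)\le I_1$.

**Regret Term $I_1$.** Let $\bar T=\min\{T,d/\epsilon^2\}$.

**Lemma 5.3.** *Calibration occupies $\widetilde{\mathcal O}(\bar T)$ slots, during which $\|x_t\|_1=\widetilde{\mathcal O}(\sqrt{d\bar T})$. If it ends, then $\epsilon/2\le\hat\epsilon\le\epsilon$ and $g(\hat\nu)\le-\hat\epsilon\mathbf 1$. In that case there is a vector $y$, determined at time $t_0$, with $\|y\|_\infty\le1$ and*
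$$w_t(a)\le2\theta\big(\hat\epsilon+\langle y,g(a)\rangle\big)\qquad\text{for all }a\in\Sigma,\ t\ge t_0.\tag{7}$$

Hence $I_1=\widetilde{\mathcal O}(\sqrt d\,\bar T^{3/2})=\widetilde{\mathcal O}(\mathcal R)$. This proves the theorem when calibration does not end.

If it does end, the stopping test forces $T\ge d/\epsilon^2$. Then $\sqrt{dT}/\epsilon^2+d^2/\epsilon^3\le2\mathcal R$, so it suffices to bound the remaining terms by this sum.

**Regret Term $I_2$.** During draining, $\|x_t\|_1>\rho\ge R$. By Lemma B.1, $\|x_t\|_2$ has drift at most $-\hat\epsilon/2$. After $\tau$ slots,
$$0\le\|x_{t_0+\tau}\|_2\le\|x_{t_0}\|_2-\frac{\hat\epsilon\tau}2+B\sqrt{2\tau L}\le\widetilde{\mathcal O}(d/\epsilon)-\frac{\hat\epsilon\tau}4 .$$
Draining therefore lasts $\widetilde{\mathcal O}(d/\epsilon^2)$ slots with $\widetilde{\mathcal O}(d/\epsilon)$ jobs present. Thus $I_2=\widetilde{\mathcal O}(d^2/\epsilon^3)$.

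**Regret Term $I_3$.** An optimistic plan might build a large backlog in the belief that an untested activity can remove it quickly. Calibration rules this out. Think of $\langle y,x\rangle$ as a workload. By (7), every schedule that is still uncertain increases the workload. The next lemma shows that the planner assigns a high value to a high workload.

**Lemma 5.4.** *(a) For all $x\in\mathcal X$, $\langle y,x\rangle\le\rho+\zeta W_k(x)$.*

*(b) If $U_k(x)\le4H$, then $\|x\|_1\le H/2$, and $a=\pi_k(x)$ satisfies*
$$c(x)-J-2/T\le U_k(x)-\mathbb E\,U_k(x+\xi(a))+2Gw_{t_k}(a).\tag{8}$$

Let $K$ be the number of episodes, and set $t_{K+1}=T+1$. Call a slot of episode $k$ *late* if some count has already doubled since $t_k$.

**Lemma 5.5.** *For $t_k\le t\le t_{k+1}$, we have $x_t\in\mathcal X$ and $U_k(x_t)\le4H$. The late slots of episode $k$ satisfy $2G\sum w_{t_k}(a_t)\le8H$.*

So (8) holds in every control slot, and we sum it. The terms $U_k(x_t)-U_k(x_{t+1})$ telescope to at most $H$ per episode, because $U_k\ge H$ everywhere and $U_k\le2H$ at low states. The martingale terms contribute at most $G\sqrt{2TL}$. In slots that are not late, $w_{t_k}\le\sqrt2\,w_t$, and (3) applies. Since $K\le1+d\log_2T$,
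$$I_3\le2+9KH+G\sqrt{2TL}+15G\sqrt{BdLT}=\widetilde{\mathcal O}\big(\sqrt{dT}/\epsilon^2+d/\epsilon^3\big).$$

**Regret Term $I_4$.**

**Lemma 5.6.** *For any $\hat\epsilon\in(0,\epsilon]$, we have $\mathrm{OPT}_T\ge TJ-6H$.*

Thus $I_4=\widetilde{\mathcal O}(\epsilon^{-3})$, which completes the high-probability bound. The bound in expectation follows because the total cost never exceeds $nT^2$. ∎

## 6 Regret Lower Bound

The hard instances have one buffer, cost $c(x)=x$, and $m$ servers, of which one may be used in each slot. One server succeeds with probability $\mu=1/2+\Delta$, and the others with probability $1/2$. The arrival rate is $\lambda=\mu-\epsilon$. For $\Delta,\epsilon\le1/16$, the slack is exactly $\epsilon$ and Assumption 2 holds with $\kappa=1/4$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $m\ge2$, $T\ge Cm$ and $0\le\epsilon\le1/C$. For every algorithm, even one that knows $\epsilon$, some instance above has*
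$$\mathbb E[\mathrm{Regret}(T)]=\Omega\big(\mathcal R(m+1,\epsilon,T)\big).$$

Theorem 1 is therefore tight in $d$, $\epsilon$ and $T$, up to logarithms, over networks with $n$, $b$ and $1/\kappa$ bounded by constants. The next result shows that the requirement $\lambda_i\le1-\kappa$ cannot simply be dropped.

**Proposition 3.** *Let $25\le T\le(4/3)^n/10$. There are two networks with $n$ buffers, $4n$ activities, unit costs, $\lambda=\mathbf 1$ and slack at least $1/2$, such that every algorithm has expected regret at least $T/30$ on one of them.*

## 7 Conclusion

We have determined the minimax regret of queueing network control as a function of the slack, the horizon and the number of unknown distributions. The algorithm needs no knowledge of the slack. Its planner is clipped discounted value iteration, with the span constraint replaced by a logarithmic Lipschitz constraint.

The polynomial factors in $n$, $b$ and $1/\kappa$ are large, and their optimal form remains open. The planner also takes time exponential in $n$, and it requires a known value of $\kappa$.

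## References

- Adler, S. and Subramanian, V. (2023). Bayesian learning of optimal policies in Markov decision processes with countably infinite state-space. arXiv:2306.02574.
- Anselmi, J., Gaujal, B., and Rebuffi, L.-S. (2022). Reinforcement learning in a birth and death process: Breaking the dependence on the state space. *NeurIPS*.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Bae, S. and Lee, D. (2026). Learning while scheduling jobs under context-dependent service rates: An anytime rate-optimal algorithm. arXiv:2610.06006.
- Bartlett, P. and Tewari, A. (2009). REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*.
- Boone, V. and Zhang, Z. (2024). Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*.
- Chae, W., Hong, K., Zhang, Y., Tewari, A., and Lee, D. (2024). Learning infinite-horizon average-reward linear mixture MDPs of bounded span. arXiv:2410.14992.
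- Eberle, A. (2016). Reflection couplings and contraction rates for diffusions. *Probab. Theory Related Fields*.
- Freund, D., Lykouris, T., and Weng, W. (2023). The transient cost of learning in queueing systems. arXiv:2308.07817.
- Fruit, R., Pirotta, M., Lazaric, A., and Ortner, R. (2018). Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*.
- Hong, K., Chae, W., Zhang, Y., Lee, D., and Tewari, A. (2024). Reinforcement learning for infinite-horizon average-reward linear MDPs via approximation by discounted-reward MDPs. arXiv:2405.15050.
- Ishii, H. and Lions, P.-L. (1990). Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. *J. Differential Equations*.
- Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. (2020). Reward-free exploration for reinforcement learning. *ICML*.
- Krishnasamy, S., Arapostathis, A., Johari, R., and Shakkottai, S. (2018). On learning the $c\mu$ rule in single and parallel server networks. arXiv:1802.06723.
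- Krishnasamy, S., Sen, R., Johari, R., and Shakkottai, S. (2021). Learning unknown service rates in queues: A multiarmed bandit approach. *Oper. Res.*
- Liu, B., Xie, Q., and Modiano, E. (2022). RL-QN: A reinforcement learning framework for optimal control of queueing systems. arXiv:2011.07401.
- Puterman, M. (2014). *Markov Decision Processes*. Wiley.
- Stahlbuhk, T., Shrader, B., and Modiano, E. (2021). Learning algorithms for minimizing queue length regret. *IEEE Trans. Inform. Theory*.
- Tassiulas, L. and Ephremides, A. (1992). Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automat. Control*.
- Weber, L., Bušić, A., and Zhu, J. (2024). Reinforcement learning and regret bounds for admission control. arXiv:2406.04766.
- Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. (2003). Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report.
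- Zamir, G., Zurek, M., and Chen, Y. (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.

## A Confidence Bounds

We prove Lemma 4.1. A distribution observed $n_j$ times in the given slots contributes at most $3\sqrt{2Ln_j}$ to the sum of widths. Since $\sum_jn_j\le B\tau$, the Cauchy–Schwarz inequality gives (3).

The empirical law of $N$ independent samples on at most $n+1$ points has $\ell_1$-error above $\sqrt{2L/N}$ with probability at most $2^{n+1}e^{-L}$ (Weissman et al., 2003). A union bound over distributions and sample sizes costs at most $\delta/8$. With no samples, the bound is trivial because $\sqrt{2L}\ge2$. The $\ell_1$-distance between product measures is at most the sum of the distances between their factors. This proves (a).

Part (b) concerns the following $n+5$ sequences, each set to zero outside the stated slots:

- $(x_{t+1,i}-x_{t,i})/B$ for each $i$, and $(\|x_{t+1}\|_2-\|x_t\|_2)/B$;
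- $w_t(a_t)/(B\sqrt{2L})$;
- the increment of $\|(2Z_\ell\mathbf 1-x_t)^+\|_2/B$, in filling slots;
- $\langle y,x_{t+1}-x_t\rangle/B$, in control slots;
- $(U_k(x_{t+1})-U_k(x_t))/G$, in control slots with $\|x_t\|_1\le H-B$ and $U_k(x_t)\le4H$.

The last sequence lies in $[-1,1]$ because $V_k\in\mathcal F$ and $4H(e^{\beta B}-1)\le G$. By the Azuma–Hoeffding inequality and a union bound, (b) fails with probability at most $2(n+5)T^2e^{-L}\le\delta/2$. ∎

## B Regularity of the Optimal Value Function

### B.1 Three Elementary Facts

**Lemma B.1 (Drift).** *If $g(\nu)\le-\hat\epsilon\mathbf 1$, then playing $\nu$ thinned at $x$ gives a next state $x'$ with*
$$\mathbb E\|x'\|_2^2-\|x\|_2^2\le-2\hat\epsilon\|x\|_1+2B^2.$$
*If $\|x\|_1\ge R$, the right side is at most $-\hat\epsilon\|x\|_1$, and $\mathbb E\|x'\|_2-\|x\|_2\le-\hat\epsilon/2$.*

*Proof.* Dropping an activity whose source holds fewer than $b$ jobs raises $\langle x,g\rangle$ by at most $b$. Hence $\langle x,\mathbb Ex'-x\rangle\le-\hat\epsilon\|x\|_1+b^2$. Now use $\|x'-x\|_2\le B$ and $2b^2\le B^2$. The last claim follows from $r'-r\le(r'^2-r^2)/(2r)$ for $r>0$. ∎

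**Lemma B.2 (Monotonicity).** *We have $0\le h(x+e_i)-h(x)\le1/(1-\gamma)$. The optimal finite-horizon costs are also nondecreasing in $x$.*

*Proof.* Induct along value iteration. For the upper bound, use at $x+e_i$ the schedule that is optimal at $x$.

For the lower bound, let $a$ be optimal at $x+e_i$. If $a\in\mathcal A(x)$, use it at $x$. Otherwise remove one activity $j$ with source $i$. The result is feasible at $x$. With common randomness,
$$x+e_i+\xi(a)=x+\xi(a\setminus\{j\})+e_{\omega_j},$$
so the induction hypothesis applies. This argument also works for $\gamma=1$. ∎

**Lemma B.3 (Growth).** *Let $W\ge0$ be defined on a subset of $\mathbb N^n$. Suppose that, throughout its domain,*
$$W(x)\ge c(x)-R+\gamma\min\{W(x'):\|x'-x\|_1\le B\}.$$
*Then $c(x)\le2W(x)/\tau+B\tau+R$ for every integer $1\le\tau\le1/(2(1-\gamma))$.*

*Proof.* Iterating the hypothesis gives $W(x)\ge\sum_{s<\tau}\gamma^s(c(x)-Bs-R)$. We may assume $c(x)>B\tau+R$. The claim then follows from $\gamma^s\ge1/2$. ∎

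### B.2 Proof of Lemma 5.1: The Logarithmic Lipschitz Bound

Lemma B.2 gives $h\ge0$. Fix a mix $\nu$ with $g(\nu)\le-\hat\epsilon\mathbf 1$. By Lemma B.1, playing it thinned from the empty state gives $\mathbb E\sum_{s\le t}c(x_s)\le tR/2$ for all $t$. Summation by parts yields $J\le R/2$.

From (1) and $h\ge0$, every feasible schedule satisfies
$$h(x)\le c(x)-J+\mathbb E\,h(x+\xi(a)).\tag{9}$$

Put $\eta=\kappa\beta/(4B)$, and note that $\eta R\le\beta R\le1$. Let $\bar H$ be the least number such that $\bar H\ge4B/\eta^2$ and
$$h(x+e_i)\le(1+\eta)h(x)+\eta\bar H\qquad\text{for all }x\text{ and all entries }i.\tag{10}$$
It is finite by Lemma B.2. Let $U=h+\bar H$. Lemma B.3 with $\tau=\lceil2/\eta\rceil$ gives $c\le\eta h+4B/\eta\le\eta U$.

We first extend (10) to all buffers, and then bound $\bar H$.

**Step 1: internal buffers.** Fix $x$. Let $u_i=U(x+e_i)/U(x)$ and $\bar u=\max_{0\le i\le n}u_i$. By (10), $u_i\le1+\eta$ when $i=0$ or $i$ is an entry.

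For any other $i$, apply (9) at $x+e_i$ with the single activity $j$ selected in Assumption 2. There are at most $n$ arrivals, all at entries. Hence
$$(1-\eta)u_i\le(1+\eta)^n\,\mathbb E\,u_{\omega_j},\qquad\text{so}\qquad u_i\le\mathbb E\,u_{\omega_j}+B\eta\bar u .$$
Iterate this until the job departs or reaches an entry. We get $\bar u\le1+\eta+\beta\bar u/4$, and therefore $\bar u\le1+\beta$. Thus
$$U(x)\le U(x+e_i)\le(1+\beta)U(x)\qquad\text{for all }x\text{ and }i.\tag{11}$$

**Step 2: a coupling inequality.** Fix an entry $i$, and let $\sigma^2=\lambda_i(1-\lambda_i)\ge\kappa/2$. Let $M=\lceil16BR/\kappa\rceil$, so that $4\beta R\le\eta M\le5$. For integers $0\le k\le M$, define
$$\phi(k)=k\Big(\frac M\eta+\frac{\eta\bar H}2\Big)+\frac{Mk(M-k)}{\sigma^2},\qquad F(x,k)=h(x+ke_i)-(1+\eta k)h(x)-\phi(k).$$
Let $F^*=\sup F$. It is finite by Lemma B.2, and nonnegative because $F(x,0)=0$. We show that $F(x,k)\le\gamma F^*$ in each remaining case, which forces $F^*=0$.

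*Case I: $0<k<M$.* Let $a$ be optimal at $x$, and let $x'=x+\xi(a)$. Let $A_i'$ be an independent copy of $A_i$, and set $k'=k+A'_i-A_i$. Then $x'+k'e_i$ has the law of the successor of $x+ke_i$ under $a$.

Since $h$ is nondecreasing,
$$\mathbb E[(k'-k)h(x')]=-\mathrm{Cov}(A_i,h(x'))\le0.$$
Apply (1) at $x+ke_i$, and then the definition of $F^*$. This gives
$$h(x+ke_i)\le c(x)+k-J+(1+\eta k)\gamma\,\mathbb Eh(x')+\mathbb E\phi(k')+\gamma F^* .$$
Substituting $\gamma\,\mathbb Eh(x')=h(x)-c(x)+J$ yields
$$F(x,k)\le k-\eta k\,(c(x)-J)+\mathbb E\phi(k')-\phi(k)+\gamma F^*.\tag{12}$$
The variable $k'-k$ takes each of the values $\pm1$ with probability $\sigma^2$. Hence $\mathbb E\phi(k')-\phi(k)=-2M$. As $\eta J\le1$, the right side of (12) is at most $\gamma F^*$.

*Case II: $k=M$ and $c(x)\ge2/\eta$.* Use the same arrivals in both copies, so that $k'=k$. Inequality (12) still holds. Since $\eta(c(x)-J)\ge1$, it gives $F(x,M)\le\gamma F^*$.

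*Case III: $k=M$ and $c(x)<2/\eta$.* Leave the jobs in $x$ untouched. Treat the surplus $z_0=Me_i$ as a separate network that receives all arrivals, and play $\nu$ thinned on it. These schedules are feasible at $x+z_t$.

Let $\tau$ be the first time that $\|z_t\|_1\le R$. Lemma B.1 gives
$$\mathbb E\sum_{t<\tau}\|z_t\|_1\le M^2/\hat\epsilon,\qquad\mathbb E\tau\le M^2/(\hat\epsilon R).$$
The expected holding cost before $\tau$ is therefore at most $3M^2/(\eta\hat\epsilon R)\le M^2/\eta$. By (11),
$$U(x+z_\tau)\le(1+2\beta R)U(x)\le(1+\eta M/2)U(x).$$
The function $h$ has bounded increments, so (9) and optional stopping give
$$h(x+Me_i)\le M^2/\eta+(1+\eta M/2)h(x)+\eta M\bar H/2 .$$
Hence $F(x,M)\le0$.

**Step 3: conclusion.** The inequality $F(x,1)\le0$ holds for every entry, and
$$\phi(1)\le\frac{\eta\bar H}2+\frac M\eta+\frac{2M^2}\kappa\le\eta\Big(\frac{\bar H}2+\frac{11M}{\kappa\eta^2}\Big).$$
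By minimality, $\bar H\le\max\{4B/\eta^2,\ \bar H/2+11M/(\kappa\eta^2)\}$. Since $M\le20BR/\kappa$, we obtain
$$\bar H\le\frac{22M}{\kappa\eta^2}\le\frac{14080B^5}{\kappa^4\beta^2\hat\epsilon}\le H .$$
Increasing the additive constant preserves (11). So (11) holds for $h+H$, which proves the lemma. ∎

## C Convergence of Value Iteration with Logarithmic Clipping

We prove Lemma 5.2. The number $v$ in (5) is nondecreasing in $V$. The value $\mathrm{Clip}\,V(x)$ is the maximum of $v$ and certain convex combinations of $V(x')$ and $v-H$. Hence Clip preserves order and commutes with adding constants. Taking $x'=x$ shows that $\mathrm{Clip}\,V\ge V$.

The definition of $v$ gives $V(x')-v+H\le He^{\beta\|x'\|_1}$, so $\mathrm{Clip}\,V(0)=v$. A maximum of positive functions with $\beta$-Lipschitz logarithms has the same property. Thus $\mathrm{Clip}\,V\in\mathcal F$. If $V\in\mathcal F$, then $v=V(0)$ and $\mathrm{Clip}\,V=V$.

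The map $\mathrm{Clip}\circ\mathcal T_k$ preserves order and multiplies added constants by $\gamma$. It is therefore a $\gamma$-contraction in the sup norm. Its first iterate from zero lies in $[0,H]$. The number of rounds in step 4 then ensures
$$V_k\ge\mathrm{Clip}\,\mathcal T_kV_k-1/T\ge\mathcal T_kV_k-1/T .\tag{13}$$

Next we show that $\mathcal T_kV^*\le V^*$ on $\mathcal X$. If $\|x\|_1\le H-B$, the true transition law belongs to $\mathcal Q_k(x,a)$. Otherwise $\mathcal Q_k(x,a)$ contains the law of the coordinatewise minimum of $x$ and $x+\xi(a)$, and $V^*$ is nondecreasing.

By Lemma 5.1, the restriction of $V^*$ to $\mathcal X$ lies in $\mathcal F$. Induction now gives $V_k\le V^*$, so $(1-\gamma)V_k(0)\le J$. Subtracting $V_k(0)$ in (13) finishes the proof. ∎

## D Regret Analysis and Proofs

### D.1 Proof of Lemma 5.3: Calibration

**Balanced mixes.** For each $s\in[0,\epsilon]$ there is a mix $\nu^s$ with $g(\nu^s)=-s\mathbf 1$. To see this, take a mix with $g\le-s\mathbf 1$ that minimizes the expected number of activities. If $g_i<-s$, it uses an activity with source $i$. Using that activity slightly less often raises only coordinate $i$, which contradicts minimality.

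**Filling.** Let $u=(2Z_\ell\mathbf 1-x_t)^+$ and $\varphi_t=\|u\|_2$. While filling continues, $\varphi_t\ge Z_\ell$.

By Assumption 2, some schedule has $\langle u,g(a)\rangle\ge\kappa\varphi_t$. An activity whose source holds fewer than $b$ jobs contributes at most $2Z_\ell-(2Z_\ell-b)=b$ to this inner product. Dropping all such activities gives a feasible schedule with value at least $\kappa\varphi_t-b^2$. The optimistic choice therefore satisfies
$$\langle u,g(a_t)\rangle\ge\kappa\varphi_t-b^2-2B\varphi_tw_t(a_t).$$
Since $\varphi_{t+1}\le\|u-\xi(a_t)\|_2$ and $B^2/Z_\ell\le\kappa/2$,
$$\mathbb E_t\varphi_{t+1}-\varphi_t\le\frac{\mathbb E_t\varphi_{t+1}^2-\varphi_t^2}{2\varphi_t}\le-\frac\kappa2+2Bw_t(a_t).$$
After $\tau$ filling slots, Lemma 4.1 gives
$$0\le2Z_\ell\sqrt n-\kappa\tau/2+10B\sqrt{BdL\tau}+B\sqrt{2\tau L}.$$
Filling thus takes $\widetilde{\mathcal O}(Z_\ell)$ slots and adds $\widetilde{\mathcal O}(Z_\ell)$ jobs.

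**Exploring.** Evaluating (4) at $\nu^0$ gives $\Gamma_t\ge(1-\theta B)w_t(\nu^0)\ge0$. Consequently,
$$\Gamma_t\le w_t(\nu_t),\qquad\|g(\nu_t)\|_1\le2w_t(\nu_t)/\theta .$$
Suppose that every buffer holds at least $b$ jobs in the first $\tau$ exploration slots of stage $\ell$. Then all drawn schedules are feasible, and Lemma 4.1 gives
$$\sum w_t(\nu_t)\le5\sqrt{BdL\tau}+2BL\sqrt\tau\le7BL\sqrt{d\tau}.\tag{14}$$
Each coordinate of the state has therefore moved by at most
$$14BL\sqrt{d\tau}/\theta+B\sqrt{2\tau L}\le15Z_\ell/16.$$
Since $Z_\ell/16\ge b$, the supposition holds throughout the stage by induction. Summing over stages shows that $\|x_t\|_1=\widetilde{\mathcal O}(Z_\ell)=\widetilde{\mathcal O}(\sqrt{dT_\ell})$ in stage $\ell$.

**The stopping test.** A mix attaining $\epsilon_t$ has true drift at most $-\epsilon_t\mathbf 1$, so $\epsilon_t\le\epsilon$. Evaluating both programs in (4) at $\nu^\epsilon$ gives
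$$\epsilon_t\ge\epsilon-2Bw_t(\nu^\epsilon),\qquad\Gamma_t\ge w_t(\nu^\epsilon)/2-\theta n\epsilon .$$
Since $\theta\le1/(8B^2)$, it follows that
$$\Gamma_t\le\theta\epsilon\quad\Longrightarrow\quad\epsilon_t\ge\epsilon/2.\tag{15}$$
When the test passes, $\Gamma_t\le\theta\epsilon_t\le\theta\epsilon$. Hence $\hat\epsilon\in[\epsilon/2,\epsilon]$.

Suppose that a stage with $T_\ell\ge d\,(14BL/(\theta\epsilon))^2$ were completed. By (14), one of its slots would have $\Gamma_t\le\theta\epsilon/2$. That slot also has $t\ge T_\ell/4\ge4d/\epsilon^2$, so the test would pass by (15). This is a contradiction.

A completed stage also has $T_\ell\le T$. Every stage that is started therefore has $T_\ell=\widetilde{\mathcal O}(\bar T)$. This gives the stated duration and queue bound.

**The workload vector.** By the minimax theorem, there is $y$ with $\|y\|_\infty\le1$ such that
$$w_{t_0}(a)-\theta\langle y,\hat g_{t_0}(a)\rangle\le\Gamma_{t_0}\le\theta\hat\epsilon\qquad\text{for all }a\in\Sigma.$$
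Replacing $\hat g_{t_0}$ by $g$ costs at most $\theta Bw_{t_0}(a)\le w_{t_0}(a)/2$. This proves (7) at $t_0$, and widths do not increase afterwards. ∎

### D.2 Proof of Lemma 5.4: Workload and Planned Value

We omit the index $k$ on $W$, $U$ and $q$. Apply Lemmas 5.2 and B.3 with $\tau=\lceil1/(\beta\hat\epsilon)\rceil$. Using $c(x)\ge\kappa\|x\|_1$, we get
$$\|x\|_1\le\frac\zeta2W(x)+\frac{3B}{\kappa\beta\hat\epsilon}\le\frac\zeta2W(x)+\frac H4 .\tag{16}$$
Call $x$ *inner* if $\zeta W(x)\le H/2$. By (16), inner states have $\|x\|_1\le H/2$, and all other states have $\|x\|_1<\zeta W(x)$.

At an inner state, $q_xW\le2U(x)\le2H^2$, so $(1-\gamma)q_xW\le1/T$. Lemma 5.2 then gives
$$W(x)\ge c(x)-J-2/T+q_xW.\tag{17}$$
Also, $q_x$ is within $\ell_1$-distance $2w_{t_k}(a)$ of the true transition law, where $a=\pi_k(x)$.

For (b), a state with $U(x)\le4H$ is inner, and $U$ changes by at most $G$ in one step from it. Replacing $q_x$ by the true law in (17) therefore gives (8).

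For (a), let $x$ maximize $f=\langle y,\cdot\rangle-\zeta W$ over $\mathcal X$. If $x$ is low, then $f(x)\le\rho$. If $x$ is not inner, then $f(x)<0$. It remains to exclude an inner state that is not low.

At every state that is not low, (6) gives
$$c(x)-J-2/T>D.\tag{18}$$
Hence $q_xW<W(x)-D$ by (17). By (7), the drift of $\langle y,\cdot\rangle$ under $q_x$ is at least
$$\langle y,g(a)\rangle-2Bw_{t_k}(a)\ge-\hat\epsilon.$$
Since $\zeta D=\hat\epsilon$, we get $q_xf>f(x)$. This contradicts maximality. ∎

### D.3 Proof of Lemma 5.5: Excursions

We induct on $t$. The state $x_{t_k}$ is low, so $U_k(x_{t_k})\le2H$.

Suppose the claim holds on $[t_k,t)$. Lemma 5.4(b) gives $x_t\in\mathcal X$. Let $s$ be the last time in $[t_k,t)$ at which the state is low, and let $\tau=t-s-1$. Then $\|x_{s+1}\|_1\le\rho+B\le2\rho$ and $U_k(x_{s+1})\le2H$.

Put $S=2G\sum_{s<r<t}w_{t_k}(a_r)$. Using (7) and Lemma 4.1(b), followed by Lemma 5.4(a) and (6), we obtain
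$$\begin{aligned}S&\le4G\theta\big(\hat\epsilon\tau+\langle y,x_t-x_{s+1}\rangle+B\sqrt{2\tau L}\big)\\&\le\frac{D\tau}4+\frac H2+\frac{U_k(x_t)}4+G\sqrt{2\tau L}.\end{aligned}\tag{19}$$
Summing (8) over $s<r<t$ and using (18) gives
$$U_k(x_t)\le2H-D\tau+S+G\sqrt{2\tau L}.$$
By (6),
$$2G\sqrt{2\tau L}\le D\tau/2+4G^2L/D=D\tau/2+H/2.$$
Together, these three inequalities yield
$$\tfrac34U_k(x_t)+\tfrac14D\tau\le3H .$$
Hence $U_k(x_t)\le4H$, which completes the induction. We also get $D\tau\le12H$, so (19) gives $S\le8H$.

The late slots form a final segment of the episode, and none of their states is low. They are therefore included in $S$ when $t=t_{k+1}$. ∎

### D.4 Proof of Lemma 5.6: The Finite-Horizon Benchmark

Summing (9) directly leaves an unbounded terminal term. We therefore cap $U=h+H$ smoothly. For $u>0$, define
$$z(u)=\Big(\frac u{5H}\Big)^L,\qquad\chi=\frac z{1+z},\qquad\psi(u)=u(1+z)^{-1/L}\in[0,5H].$$
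Differentiation gives $\psi'=(1+z)^{-1-1/L}$, and hence
$$\chi\le1-\psi'\le2z,\qquad u^2|\psi''|=(L+1)\,\psi\,\frac{z}{(1+z)^2}\le10LH\chi .$$

By Lemma 5.1, one step changes $U$ by a factor at most $e^{\beta B}$. Between the two values, $\chi$ is at most $1.1$ times its initial value. The second-order Taylor remainder of $\psi$ is therefore at most $10LH\beta^2B^2\chi\le D\chi$ in absolute value.

With (9), every feasible schedule satisfies
$$c(x)-J+\mathbb E\psi(U(x'))-\psi(U(x))\ge(1-\psi')(c(x)-J)-D\chi,$$
where $\psi'$ and $\chi$ are evaluated at $U(x)$.

If $x$ is not low, the right side is nonnegative by (18). If $x$ is low, then $U(x)\le e^{1/2}H$, so $z\le e^{-L}\le1/T$. The right side is then at least $-2D/T$.

Summing over $T$ slots under any policy gives $\mathbb E\sum_tc(x_t)\ge TJ-5H-2D\ge TJ-6H$. ∎

## E Proofs of the Lower Bounds

### E.1 Proof of Theorem 2

**Change of measure.** We follow Auer et al. (2002). Fix an integer $T_0\in[m,T]$ and let $\Delta=\sqrt{m/T_0}/16$. Consider a reference model with the same arrival rate, in which all servers succeed with probability $1/2$.

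In that model, some server $j$ is used at most $T_0/m$ times in expectation during the first $T_0$ slots. Take the instance in which $j$ is the good server. The divergence between the two models over these slots is at most $4\Delta^2T_0/m$. By Pinsker's inequality, the number $N$ of uses of $j$ satisfies
$$\mathbb EN\le T_0/m+0.09\,T_0.\tag{20}$$

**Coupling.** Draw independent uniform variables $v_t\in[0,1]$. A server succeeds in slot $t$ if $v_t$ is at most its success probability. Let $x_t^*$ be the queue that always uses server $j$ and has the same arrivals.

The difference $Y_t=x_t-x_t^*$ is nonnegative, and it does not decrease in slots where $x_t^*>0$. Moreover,
$$\mathbb E[\mathrm{Regret}(T)]\ge\sum_{t\le T}\mathbb EY_t.$$
The drift of $(x_t^*)^2$ is at most $1$, so $\mathbb Ex_{t+1}^*\le\sqrt t$.

**Errors persist.** Take $T_0=T$, and set
$$u=\min\{\sqrt T,1/\epsilon\},\qquad z=\lfloor u/280\rfloor,\qquad\tau=\lfloor z^2/16\rfloor.$$
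For large $C$, we have $z\ge4$.

Let $I$ count the slots $t\le T$ with $x_t^*=0$. The identity $\mathbb Ex_{T+1}^*=-\epsilon T+\mu\,\mathbb EI$ gives $\mathbb EI\le4T/u$.

Consider the function $((z-x)^+)^2$ along $x_t^*$. Its drift is at least $1/3$ for $0<x<z$, at least $0$ for $x\ge z$, and at least $-2z$ at $0$. It starts at its maximum. Hence
$$\mathbb E\,\#\{t\le T:x_t^*<z\}\le(6z+1)\,\mathbb EI\le T/10 .$$
Combine this with (20) and $\tau\le T/10$. In expectation, at least $T/5$ slots $t\le T-\tau$ have $x_t^*\ge z$ while the learner does not use $j$.

Call such a slot *marked* if $v_t\in(1/2,\mu]$ and $x^*$ stays positive on $[t,t+\tau]$. Given the past, the first event has probability $\Delta$.

Given that event, the second has probability at least $1/2$. Indeed, $x^*_{t+1}\ge z-1$, and the total downward drift over the window is at most $\epsilon\tau<z/4$. By Kolmogorov's inequality, the centered walk deviates by $z/2$ with probability at most $2\tau/z^2\le1/8$.

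Each $Y_s$ is at least the number of marked slots in $[s-\tau,s-1]$. Therefore
$$\mathbb E[\mathrm{Regret}(T)]\ge\frac{\tau\Delta T}{10}=\Omega\big(\sqrt{mT}\,\min\{T,\epsilon^{-2}\}\big).\tag{21}$$

**An initial backlog forms.** Suppose $m\ge10^4$. Take $T_0=\min\{T,\lfloor m/(200\epsilon)^2\rfloor\}$, so that $\Delta\ge12.5\epsilon$. For $T_0/2\le t<T_0$, inequality (20) gives
$$\mathbb Ex_{t+1}\ge(\Delta-\epsilon)t-\Delta T_0/10\ge\sqrt{mT_0}/48.$$
On the other hand, $\mathbb Ex_{t+1}^*\le\sqrt{mT_0}/100$. Hence
$$\mathbb E[\mathrm{Regret}(T)]=\Omega\big(\sqrt m\,\min\{T,m/\epsilon^2\}^{3/2}\big).\tag{22}$$
For $m<10^4$, the bound (22) already follows from (21). The larger of (21) and (22) is $\Omega(\mathcal R)$. ∎

### E.2 Proof of Proposition 3

There are three groups of activities, and a schedule is any subset of one group. A successful activity removes a job from the network.

Groups 1 and 2 each have one activity per buffer. Group 3 has two per buffer, each succeeding with probability $3/4$. Group 3 provides slack $1/2$. In network $v\in\{1,2\}$, the activity of group $v$ at buffer 1 fails with probability $1/T$. All other activities of groups 1 and 2 always succeed.

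For $t\ge2$, we have $x_t\ge\mathbf 1$, and the reliable group maintains equality. The regret is therefore at least the number of slots $t\ge2$ with $x_t\ne\mathbf 1$.

The next state is $\mathbf 1$ only if every job present departs. From a state other than $\mathbf 1$, only group 3 can achieve this. In either network, the probability that group 3 removes all jobs in some slot $t\ge2$ is at most $T(3/4)^n\le1/10$.

Couple the two networks with common randomness, including one failure coin per slot. Let $\sigma\ge2$ be the first slot whose coin shows failure. Then $\Pr(\sigma\le T/2)\ge1/3$.

The two runs choose the same schedule at time $\sigma$. In at least one network, this schedule is not the whole reliable group. In that network, $x_t\ne\mathbf 1$ for all $t>\sigma$ unless group 3 removes all jobs.

So one of the two networks has regret at least $T/2$ with probability at least $1/6-1/10=1/15$. Its expected regret is at least $T/30$. ∎
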